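\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,mathrsfs}

\numberwithin{equation}{section}

\begin{document}

\title{Universality and Optimal Rates of Deep Convolutional Neural Networks with Untrained Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
The known universality theorem for one-channel deep convolutional neural networks (CNNs) stores the target function in the filters. We show that the filters can be left at their random initial values. Take a one-channel CNN with the leaky ReLU, in any spatial dimension, give it one copy of the input, and read one output entry up to a scalar factor. Almost surely this network approximates every continuous function as its depth $J$ grows, when only the constants padded next to the input are chosen. Functions of $d$ variables and smoothness $r$ are approximated at the rate $J^{-r/d}$, and training all filters and biases cannot improve this rate at the same output entry. Least squares over the padding attains the minimax rate of regression. These rates hold up to logarithmic factors. They follow from a simulation theorem: the padding makes the random network evaluate any ReLU network at a polynomial cost in depth.
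\end{abstract}

\section{Introduction and Main Results}

A central task of deep learning theory is to find the source of the approximation and generalization ability of convolutional networks. Zhou \cite{Zhou} proved that one channel and short filters suffice for universality if the depth is large. He wrote the weights of a shallow network into one long sequence and factorized that sequence into the filters. This method needs carefully chosen filters, and it is confined to one spatial dimension, since polynomials in several variables seldom factorize.

Zhou's network has a second feature, which looks like a technicality: a few entries at the ends of each bias vector are free. We show that, with the leaky ReLU, these entries alone give universality and optimal rates of approximation and learning. The filters may be random, all other biases may be frozen, and the spatial dimension is arbitrary. The free entries can even be removed from the network, because a constant padding of the input has the same effect.

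\bigskip

\noindent {\bf Notation and Concepts}

\medskip

\noindent {\bf Random Filters.}

\medskip

Fix a spatial dimension $D\ge1$, a filter length $s\ge1$ and the leaky ReLU
$$\sigma(u)=\max\{u,\lambda u\},\qquad 0<\lambda<1.$$
The sites of ${\mathbb Z}^D$ are ordered coordinatewise. We write $i'<i$ if $i'\le i$ and $i'\ne i$, and put ${\bf 1}=(1,\ldots,1)$. The filter masks $w^{(1)},w^{(2)},\ldots$ are supported in $\{0,\ldots,s\}^D$. Their coefficients are independent, with a common density $\rho$ that is even, bounded and has a finite first moment. The usual Gaussian and uniform initializations are examples. The sequence ${\bf b}=\{b^{(j)}\}$ of scalar biases is arbitrary and frozen.

\medskip

\noindent {\bf Padded Convolutional Networks.}

\medskip

An input $x\in{\mathbb R}^d$ is an array on $X=\{1,\ldots,n\}^D$, where $d=n^D$, extended by zero. A \emph{padding} is a finitely supported array $p$ that vanishes on the orthant $\{i\ge{\bf 1}\}$. It does not depend on $x$. The network is
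$$h^{(0)}=x+p,\qquad h^{(j)}=\sigma\big(w^{(j)}{*}h^{(j-1)}-b^{(j)}\big),\qquad j=1,\ldots,J.$$
For an output site $k\ge n{\bf 1}$, its hypothesis space is
$${\mathcal H}_{J,k}=\big\{x\mapsto c\,h^{(J)}_k(x):\ c\in{\mathbb R},\ p \hbox{ a padding}\big\}.$$

The input reaches $k$ only through the \emph{window} $W=\{i:{\bf 1}\le i\le k\}$. We denote its size by $K$ and its edge by $E=\{i\in W:i-s{\bf 1}\notin W\}$. On the window the network reads
\begin{equation}\label{window}
h^{(j)}=\sigma\big(T^{(j)}h^{(j-1)}-b^{(j)}+e^{(j)}\big),\qquad T^{(j)}=\big(w^{(j)}_{i-i'}\big)_{i,i'\in W}.
\end{equation}
The \emph{edge bias} $e^{(j)}$ collects the contributions from outside the orthant. It is supported in $E$ and independent of $x$, and we shall see that the padding can give it any value. For $D=1$ and ${\bf b}=0$, (\ref{window}) describes the first $K$ coordinates of the architecture in \cite{Zhou}, with only the first $s$ entries of each bias vector in use.

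For comparison, let ${\mathcal F}_{J,k}\supseteq{\mathcal H}_{J,k}$ be the fully trained class. It consists of the functions $c\,h_k^{(J)}$ obtained from all masks with $w_0^{(j)}\neq0$ and all biases, which may now vary from site to site.

\bigskip

\noindent {\bf Mathematical Theory of Untrained Deep CNNs}

\medskip

We use the output sites $k(S)=(n+2d^2+S+1,n,\ldots,n)$ with $S\in{\mathbb N}$. The first result says that almost every individual network is universal.

\medskip

\noindent {\bf Theorem A.}
With probability one, for every ${\bf b}$, every compact $\Omega\subset{\mathbb R}^d$ and every $f\in C(\Omega)$,
$$\lim_{J\to\infty}\ \inf_{g\in{\mathcal H}_{J,k(2)}}\|f-g\|_{C(\Omega)}=0.$$

The second result determines the rate. Let $1\le q\le\infty$, let $r>d/q$ be an integer, and let ${\mathcal W}$ be the unit ball of the Sobolev space $W^{r,q}([-1,1]^d)$. For a class ${\mathcal G}$ put
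$${\mathcal E}({\mathcal G})=\sup_{f\in{\mathcal W}}\ \inf_{g\in{\mathcal G}}\|f-g\|_{C([-1,1]^d)}.$$

\noindent {\bf Theorem B.}
There are a constant $C$ and deterministic sites $k_J$, with windows of size $O(\log J)$, such that with probability one, for all large $J$ and every ${\bf b}$,
$$(\log J)^{-C}J^{-r/d}\ \le\ {\mathcal E}({\mathcal F}_{J,k_J})\ \le\ {\mathcal E}({\mathcal H}_{J,k_J})\ \le\ (\log J)^{C}J^{-r/d}.$$

At these output sites, therefore, training the entire network gains at most a power of $\log J$ over choosing the padding. For $q=2$ and $r>d/2+2$, the exponent obtained with trained filters in \cite{Zhou} is $\frac12+\frac1d$, which is smaller than $r/d$.

The third result concerns generalization. Let $(x_\nu,y_\nu)_{\nu=1}^m$ be an i.i.d.\ sample from a distribution on $[-1,1]^d\times[-1,1]$, independent of the filters, with regression function $f$. Let $\widehat f$ minimize the empirical squared error over ${\mathcal H}_{J,k_J}$ to within $1/m$, and truncate its values to $[-1,1]$.

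\medskip

\noindent {\bf Theorem C.}
The pseudo-dimension of ${\mathcal F}_{J,k}$ is at most $C_{s,D}K^2J\log^2(2KJ)$. Moreover, there is a constant $C$ such that for $J=\lceil m^{d/(2r+d)}\rceil$, almost all filters, all large $m$, every ${\bf b}$ and every distribution with $f\in{\mathcal W}$,
$${\mathbb E}\,|\widehat f(x)-f(x)|^2\le(\log m)^C\,m^{-\frac{2r}{2r+d}}.$$
The expectation is over the sample and a fresh input $x$.

\medskip

The exponent $2r/(2r+d)$ is the minimax exponent \cite{Stone}. No bound on the padding or on $c$ is imposed.

The main ingredient is a simulation theorem, which takes the place of convolutional factorization. By a \emph{ReLU network of size $S$ with weights bounded by $B$} we mean a sequence of nodes $z_1,\ldots,z_S$ with output $z_S$. Each node equals $u$ or $(u)_+=\max\{u,0\}$, where $u$ is an affine function of $x$ and of the earlier nodes. The coefficients of $u$ lie in $[-B,B]$, and its constant term is unrestricted.

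\medskip

\noindent {\bf Theorem D.}
There is a constant $C$, depending only on $\lambda,s,D,\rho$, with the following property. Let $N,S\in{\mathbb N}$, $B\ge1$, $0<\epsilon\le1$ and
\begin{equation}\label{depth}
J\ \ge\ N\big(C\,d\,S\log(2JB/\epsilon)\big)^C.
\end{equation}
Then with probability at least $1-J^{-2}$, simultaneously for all ${\bf b}$ and all ReLU networks $G_1,\ldots,G_N$ of size at most $S$ with weights bounded by $B$, there exists $g\in{\mathcal H}_{J,k(S)}$ with
$$\|G_1+\cdots+G_N-g\|_{C([-1,1]^d)}\le\epsilon.$$

The cost is nearly linear in $N$ and polynomial in $d$, $S$ and $\log(1/\epsilon)$. Hence any approximation by ReLU networks whose size and logarithm of the weight bound are polynomial in $d$ is reproduced by an untrained CNN of depth polynomial in $d$.

\bigskip

\noindent{\bf Discussion}

\medskip

For the trained one-channel ReLU architecture of \cite{Zhou}, universal consistency was proved in \cite{LWWZ}. The rate $J^{-r/d}$ was obtained in \cite{YangZhou} for H\"older smoothness $r<(d+3)/2$. The learning rates there are not minimax, because the available capacity bound is quadratic in $J$. Nearly minimax rates are known for trained networks with several channels, using residual blocks \cite{OonoSuzuki}, or using norm constraints when $r<(d+3)/2$ \cite{YFZ}. The universality theorems for images in \cite{HLX,HwangKang} also use several trained channels, and \cite{HwangKang} exploits the boundary effects of zero padding. Theorems B and C cover every order of smoothness and every spatial dimension with one channel and no trained filter. The lower bound in Theorem B concerns outputs near the edge. It does not conflict with the faster rates of trained networks with downsampling \cite{SJLH}.

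Adapting a frozen network by a frame around its input is known as adversarial reprogramming \cite{Elsayed} or visual prompting \cite{Bahng}. Englert and Lazi\'c \cite{EnglertLazic} asked whether random networks can be reprogrammed, and proved that two-layer networks can, for certain Bernoulli and Gaussian classification tasks. Universality under prompting is known for attention with designed weights \cite{Petrov} and for one random attention layer \cite{HsuLai}, where the prompt supplies the nodes of a kernel method. Random networks are also universal when their biases \cite{Williams} or normalization parameters \cite{Giannou,Burkholz} are trained, by arguments that use large width. Interpolation by deep compositions of fixed attention blocks is studied in \cite{MarcotteBruna}. In our setting each random layer is applied once, in the given order, and the resource is depth alone. In Theorem A the number of neurons per layer between input and output does not grow at all.

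Several ideas in the proofs have earlier sources. Large offsets are used in \cite{Zhou} to make an activation act linearly. Solving for a configuration along diagonals is a standard method for permutive cellular automata \cite{Hedlund}, and programming a region through its surroundings is the theme of physical universality \cite{Schaeffer}. The capacity bound combines the successive partitions of \cite{BHLM} with Megiddo's idea of making comparisons in parallel \cite{Megiddo}.

The leak in the activation is necessary. If $\lambda=0$ and ${\bf b}=0$, a mask $w^{(j)}$ with $j\geq2$ and only negative coefficients gives $h^{(j)}=0$ for every input and padding, and such a mask almost surely occurs. Our paddings have very large entries that must be specified precisely, and we do not claim that gradient descent finds them. We also leave open the case of random networks with several interacting channels.

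\bigskip

\noindent{\bf Methods}

\medskip

Put $\sigma^+=\sigma$ and $\sigma^-(u)=-\sigma(-u)$, and define
$$\pi_j=w_0^{(1)}\cdots w_0^{(j)},\qquad \eta_j={\rm sign}\,\pi_j,\qquad \omega_j=\eta_1+\cdots+\eta_j,\qquad \mu^{(j)}=w^{(j)}/w^{(j)}_0,$$
with $\pi_0=1$. Then $\sigma(\pi_ju)=\pi_j\sigma^{\eta_j}(u)$ and $\sigma^\pm(\sigma^\mp(u))=\lambda u$. For random masks, $\omega_j$ is a simple random walk. The value of $C$ may change from line to line.

Theorem A follows from Theorem D. Indeed, finite sums of functions $c(\alpha\cdot x-t)_+$ are dense in $C(\Omega)$ \cite{Leshno}, and each term is a network of size $2$. For fixed integers $N$, $B$ and $1/\epsilon$, condition (\ref{depth}) holds for all large $J$, so the Borel--Cantelli lemma applies. We may assume $\Omega\subseteq[-1,1]^d$, since the network is positively homogeneous in $(x,p,{\bf b})$.

\bigskip

\noindent{\bf Proof of Theorem B.}
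Let $\phi$ be the tensor product cardinal B-spline of order $r+2$. By \cite{DeVorePopov}, each $f\in{\mathcal W}$ has on the cube an expansion
$$f=\sum_{\ell\ge0}\sum_i c_{\ell,i}\,\phi(2^\ell x-i),\qquad \|(c_{\ell,i})_i\|_q\le C2^{-\ell(r-d/q)},$$
with $O(2^{\ell d})$ terms at level $\ell$. We truncate it adaptively, as in \cite{Suzuki}. Fix $\theta>0$ with $\theta/q<r-d/q$. Keep all terms up to a level $\ell_0$, and keep the $\lfloor2^{\ell_0d-\theta\ell}\rfloor$ largest terms at level $\ell_0+\ell$. A coefficient omitted at that level is at most $C2^{-\ell_0r}2^{-\ell(r-d/q-\theta/q)}$. The supports at each level have bounded overlap. So we obtain uniform error $C2^{-\ell_0r}$ with $N\le C2^{\ell_0d}$ terms, all of level $O(\ell_0)$.

By \cite[Lemma 1]{Suzuki}, $\phi$ is approximated on ${\mathbb R}^d$ to accuracy $J^{-1-r/d}$ by a ReLU network of size $O(\log J)$ with bounded weights. Apply Theorem D with $S=\lceil C\log J\rceil$, $B=J^C$, $\epsilon=J^{-r/d}$ and $k_J=k(S)$. Condition (\ref{depth}) permits $2^{\ell_0d}\ge J(\log J)^{-C}$. The upper bound now follows from the Borel--Cantelli lemma.

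For the lower bound, place $\ell^d$ disjoint smooth bumps of height $c_0\ell^{-r}$ in the cube, with $c_0>0$ so small that every signed sum of them lies in ${\mathcal W}$. If ${\mathcal E}({\mathcal F}_{J,k_J})<c_0\ell^{-r}$, the class shatters their centers. The first part of Theorem C then gives $\ell^d\le CJ\log^4J$. Taking the least $\ell$ that violates this inequality proves Theorem B.

\bigskip

\noindent{\bf Proof of Theorem C.}
The class ${\mathcal F}_{J,k}$ has ${\mathcal N}\le((s+1)^D+K)J+1$ parameters. We use Warren's bound in the following form \cite{GoldbergJerrum}: $Q$ polynomials of degree at most $J+1$ in ${\mathcal N}$ variables have at most $(8e(J+1)Q)^{\mathcal N}$ sign vectors in $\{-,0,+\}^Q$.

Fix $V$ inputs. Split the parameter space into $2^J$ pieces according to the signs $\eta_j$. We refine this partition site by site, in an order compatible with $<$. Suppose that on a given piece the slopes of $\sigma$ at all sites before $i$ are fixed, in every layer and for every input. For one input, the quantities $u_j=h_i^{(j)}/\pi_j$ satisfy
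$$u_j=\sigma^{\eta_j}\big(u_{j-1}+\beta_j/\pi_j\big),\qquad j=1,\ldots,J,$$
where $\beta_j$ is a polynomial of degree at most $j$ in the parameters. Each step is an increasing bijection, so the solutions of this recursion are totally ordered. Let $u^{[j]}$ be the solution that vanishes at layer $j$. The slope used by any solution at layer $j$ is determined by its position relative to $u^{[j]}$.

Suppose that the order among the $u^{[j]}$, $j\in I$, is fixed for an interval $I$ of layers. Then their values on entering and on leaving $I$ are fixed linear combinations of the $\beta_j/\pi_j$. To merge the orders of two adjacent intervals, we compare these values at the common end. After multiplication by $\pi_J$, each comparison is the sign of a polynomial of degree at most $J$. Starting from single layers, $\lceil\log_2J\rceil$ rounds of simultaneous merges order all the $u^{[j]}$. One more round locates the true solution among them, and so fixes all slopes at site $i$. Each round uses at most $VJ^2$ polynomials for the $V$ inputs together.

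After the last site, one more round compares the $V$ outputs with given levels. If the inputs are shattered, then
$$2^V\le2^J(16eVJ^3)^{{\mathcal N}(K\lceil\log_2J\rceil+K+1)},$$
which gives $V\le C_{s,D}K^2J\log^2(2KJ)$.

For bounded outputs, truncated least squares over a class of pseudo-dimension $V$ has mean squared error at most $CV\log m/m$ plus twice the squared approximation error \cite[Theorem 11.5]{GKKW}. The tolerance $1/m$ adds $2/m$ to this bound. Inserting $V\le CJ\log^4J$ and the upper bound in Theorem B proves Theorem C.

\bigskip

We outline the remaining proof. The padding sends a large signal through the network, which determines the slope of almost every neuron. The slopes attenuate the data at each site by a power of $\lambda$. If each site is attenuated far more than the sites above it, the random filters hardly mix the data, and the sites act as registers. To add one register to its neighbor, we bring their attenuations close for a short time. The random walk $\omega_j$ supplies the opportunities to do so, and we can wait for suitable ones because the filters are known when the padding is chosen.

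\bigskip

\noindent{\bf Proof of Theorem D.}
Let $k=k(S)$, so that $K\le5d^3S$. Let $\kappa\le K$ be the shortest side of $W$ divided by $s$ and rounded up. Put $\gamma=\|\rho\|_\infty\int|u|\rho(u)\,du$, which is at least $1/4$, and define
$$M=4\gamma(s+1)^DJ^3,\qquad \tau=2K(K+2),\qquad R_1=M\lambda^{-2\tau},$$
$$R_0=\frac{B(1+2JKR_1)^{K^2}}{\lambda(1-\lambda)},\qquad U=(1+2JKMR_0)^K.$$
Let $H$ be the least integer with $H\ge3\tau$ and
\begin{equation}\label{H}
2J(KM+8\gamma J^2)U^2\lambda^H\le\lambda\epsilon.
\end{equation}
In particular $R_0\le\lambda^{-H}$. Finally put
$$L=4(5HK+1)^2,\qquad L_0=(L+2K)\big\lceil4L\log(40HK^3J^3)\big\rceil.$$
Each of $K,H,L,L_0$ is at most $(CdS\log(2JB/\epsilon))^C$. We work on the event that all filter coefficients are nonzero and $\|\mu^{(j)}\|_\infty\le M$ for $j\le J$. Its probability is estimated in Step 4.

Call a map of ${\mathbb R}^W$ an \emph{$R$-step} if it has the form
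$$v_i\mapsto\psi_i\Big(v_i+\sum_{i'<i}A_{ii'}v_{i'}\Big),$$
where $|A_{ii'}|\le R$ and each $\psi_i$ is $1$-Lipschitz with $\psi_i(0)=0$. A composition of at most $2J$ such steps has Lipschitz constant at most
\begin{equation}\label{Lip}
(1+2JKR)^K
\end{equation}
in the maximum norm. Indeed, differences are dominated entrywise by the action of $(I+RQ)^{2J}$, where $Q$ is the incidence matrix of the relation $<$, and we have $Q^K=0$ and $\|Q\|_\infty\le K$.

\medskip

\noindent{\it Step 1. The padding realizes all edge biases.}
A \emph{cell} is a pair $(i,j)$ of a site and a layer. Its \emph{label} is $i-js{\bf 1}$, and cells with equal labels form a \emph{diagonal}. The cell $(i,j)$ reads its predecessor $(i-s{\bf 1},j-1)$ on the diagonal with a nonzero coefficient. All other cells that it reads have larger labels. Within $W$, a diagonal starts in $E$ and meets at most $\kappa$ layers.

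The cells $(i,j)$ with $i\in E$ and $1\le j\le J$ have distinct labels, all outside the orthant. The number $e_i^{(j)}$ depends only on the entries of $p$ at sites $\ge i-js{\bf 1}$. As a function of the entry at $i-js{\bf 1}$ it is a bijection of ${\mathbb R}$, being a composition of $\sigma$ and nonconstant affine maps. Choosing these entries in order of decreasing coordinate sum, we give all the edge biases any prescribed values. From now on cells lie in $W$.

\medskip

\noindent{\it Step 2. Carriers and registers.}
A \emph{carrier} is a solution of
$$P^{(0)}=0,\qquad P^{(j)}=\sigma\big(T^{(j)}P^{(j-1)}+e^{(j)}\big)$$
for some edge biases. A \emph{zero cell} is a cell with $j\ge1$ and $P_i^{(j)}=0$. It is \emph{late} if $j>\kappa$. Our carriers will have their late zero cells on distinct diagonals and in layers $j\ge2\kappa$. Let $a_i(j)$ be the number of layers $j'\le j$ with $P_i^{(j')}<0$.

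Given such a carrier, consider the auxiliary network
$$\bar h^{(0)}=x,\qquad \bar h^{(j)}=\varphi^{(j)}\big(T^{(j)}\bar h^{(j-1)}-b^{(j)}+\bar e^{(j)}\big).$$
Here $\varphi_i^{(j)}(u)$ is $u$, $\lambda u$ or $\sigma(u)$ according as $P_i^{(j)}$ is positive, negative or zero. For fixed edge biases $\bar e$ and large $\Lambda$, induction on $j$ shows that (\ref{window}) with edge biases $\Lambda e+\bar e$ satisfies
$$h^{(j)}(x)=\Lambda P^{(j)}+\bar h^{(j)}(x),\qquad x\in[-1,1]^d.$$

At a zero cell, write the argument of $\varphi_i^{(j)}$ for $x=0$ as $\pi_j\lambda^{a_i(j)}\xi$, and call $\xi$ the \emph{threshold} of the cell. The thresholds of the late zero cells can be prescribed freely. To do so, support $\bar e$ on the first cells of their diagonals and solve as in Step 1. Then $\bar e^{(j)}=0$ for $j\le\kappa$, so these choices do not affect the first $\kappa$ layers.

Define the \emph{registers}
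$$v_i^{(j)}(x)=\frac{\bar h_i^{(j)}(x)-\bar h_i^{(j)}(0)}{\pi_j\lambda^{a_i(j)}}.$$
Then $v^{(0)}=x$, and substitution gives
\begin{equation}\label{rec}
v^{(j)}=\psi^{(j)}\big((I+A^{(j)})v^{(j-1)}\big),\qquad
A^{(j)}_{ii'}=\mu^{(j)}_{i-i'}\,\lambda^{a_{i'}(j-1)-a_i(j-1)}\quad(i'<i),
\end{equation}
with all other entries of $A^{(j)}$ zero. At a zero cell, $\psi_i^{(j)}(u)=\sigma^{\eta_j}(u+\xi)-\sigma^{\eta_j}(\xi)$. At every other cell, $\psi_i^{(j)}$ is the identity. At a zero cell we also have
\begin{equation}\label{out}
h_i^{(j)}(x)=\pi_j\lambda^{a_i(j)}\big(v_i^{(j)}(x)+\sigma^{\eta_j}(\xi)\big).
\end{equation}
We call the differences $a_{i'}-a_i$, $i'<i$, the \emph{gaps}. A gap of at least $H$ makes the corresponding entry of $A^{(j)}$ at most $M\lambda^H$ in absolute value. When tracking gaps, we regard the vector $a$ modulo constant vectors.

\medskip

\noindent{\it Step 3. Resets and episodes.}
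For $t\ge\kappa$, let ${\mathcal C}_t$ consist of the cells $(i,j)$ with $j\le t$ and $i+(t-j)s{\bf 1}\in W$. It contains layer $t$ and lies in the layers $(t-\kappa,t]$. If a cell in a layer $\le t$ reads a cell of ${\mathcal C}_t$, it belongs to ${\mathcal C}_t$ itself. So changing edge biases on ${\mathcal C}_t$ changes no other cell up to layer $t$.

Such a change can give $P^{(t)}$ any value $y\in{\mathbb R}^W$. Treat the diagonals of ${\mathcal C}_t$ in order of decreasing coordinate sum of their labels, each from layer $t$ backwards. At a cell outside $E$, solve the carrier equation for its predecessor. At the cell in $E$, solve it for the edge bias. The resulting values on ${\mathcal C}_t$ are continuous and positively homogeneous functions of $y$ and the values outside ${\mathcal C}_t$ jointly.

Suppose first that the outside values are zero. Call $y$ \emph{regular at $t$} if no value on ${\mathcal C}_t$ then vanishes. Each such value is piecewise linear in $y$, and strictly monotone in the coordinate of $y$ on its own diagonal. Hence the irregular vectors lie in finitely many hyperplanes, determined by $w^{(1)},\ldots,w^{(t)}$. Now take any outside values and a regular $y$. For a sufficiently large multiple of $y$ as target, continuity and homogeneity show that the signs on ${\mathcal C}_t$ are the same as with zero outside values. We call this modification a \emph{reset to $y$ at $t$}. Edge biases not used in a reset are set to zero.

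Put $\Gamma=(1+2JKM\lambda^{-J})^K$. Call $y$ \emph{steep at $i$} if $y_i\ne0$ and $|y_i|>\Gamma|y_{i'}|$ for all $i'<i$. After a reset to such a $y$ at $t$,
\begin{equation}\label{hold}
{\rm sign}\,P_i^{(j)}=\eta_j\eta_t\,{\rm sign}\,y_i
\end{equation}
for $j\geq t$, up to the next reset and outside the cells which that reset changes. Indeed, the numbers $P_i^{(j)}\pi_t\pi_j^{-1}\lambda^{a_i(t)-a_i(j)}$ evolve by linear $M\lambda^{-J}$-steps with unit diagonal. By (\ref{Lip}), the lower sites contribute less than the initial value at $i$.

For each sign pattern, take as standard target the first vector, in a fixed enumeration of ${\mathbb Q}^W$, that has these signs, is regular at $t$ and is steep at all sites. A reset to the standard target with all signs $\eta_t$ puts the carrier \emph{at rest}. By (\ref{hold}), all sites then have the sign $\eta_j$, and the gaps stay constant.

An \emph{episode at $i$ on $[t,t']$} starts from rest. At $t$ we reset to the standard target with sign $-\eta_t$ at $i$ and sign $\eta_t$ elsewhere. At $t'+\kappa$ we reset to rest. The episode occupies the layers $(t-\kappa,t'+\kappa]$ and contains no zero cell. In each layer $j\in(t,t']$, the coordinate $a_i$ changes by $\eta_j$ relative to all the others. The remaining layers add to $a$ a vector with entries in $[0,2\kappa]$.

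Let $\delta(t,i',i)\in[-\kappa,\kappa]$ be the change of $a_{i'}-a_i$ during the layers $(t-\kappa,t]$. The signs there are those of the standard reset on ${\mathcal C}_t$, and $\eta_j$ elsewhere. So $\delta(t,i',i)$ is a function of $w^{(1)},\ldots,w^{(t)}$ alone, whatever the earlier carrier was. We take this function as its definition for all nonzero filter coefficients.

\medskip

\noindent{\it Step 4. The filters supply enough episodes.}
Call $i'<i$ \emph{adjacent} if $i-i'$ is a unit vector. We claim that the following statements hold together with probability at least $1-J^{-2}$.

\smallskip

(a) All filter coefficients are nonzero, and $\|\mu^{(j)}\|_\infty\le M$ for $j\le J$. For $\kappa\le t<J$ and $i\ne{\bf 1}$, the vectors regular at $t$ are dense in the hyperplane $\{y:(T^{(t+1)}y)_i=0\}$.

\smallskip

(b) Let $\Delta$ be an integer with $1\le|\Delta|\le5HK$. Every interval of $L_0$ layers in $\{1,\ldots,J\}$ contains an interval $(t-\kappa,t'+\kappa]$ such that, for $j\in[t,t']$, the walk $\omega_j-\omega_t$ goes from $0$ to $\Delta$ and stays between these two values.

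\smallskip

(c) Let $i'<i$ be adjacent, $\theta=\pm1$, and $\Delta$ an integer with $\kappa<\Delta\le5HK-\kappa$. Every interval of $L_0$ layers in $\{1,\ldots,J\}$ contains an interval $(t-\kappa,t'+\kappa]$ with the following properties. For $j\in[t,t']$, the walk $\omega_j-\omega_t$ stays in $[0,\Delta']$, where $\Delta'=\Delta+\delta(t,i',i)$, and it ends at $0$. Moreover,
$$Y=\sum_{j=t+1}^{t'}\mu^{(j)}_{i-i'}\,\lambda^{\Delta'-(\omega_{j-1}-\omega_t)}\qquad\hbox{satisfies}\qquad\frac1{8\gamma}\le\theta Y\le8\gamma L^2.$$

A ratio of two filter coefficients has an even density bounded by $\gamma$. Its modulus exceeds $u$ with probability at most $2\gamma/u$. So the bound in (a) fails with probability at most $1/(2J^2)$. The normal of the hyperplane in (a) has two entries whose ratio is atomless and independent of the first $t$ masks. Almost surely, then, it is none of the finitely many hyperplanes found in Step 3. This gives the density statement.

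For (b) and (c), cut the interval into blocks of $L+2K$ layers. Let $t$ be the $K$-th layer of a block, and condition on the first $t$ masks, which fixes $\Delta'$. A simple random walk from $0$ reaches $\ell\geq1$ before $-1$ with probability $1/(\ell+1)$, and its expected exit time is $\ell$. By Markov's inequality, if $\ell\le5HK$ it does so within $L/2$ steps with probability at least $1/(2\ell+2)\ge L^{-1/2}$. By symmetry this bounds the probability of the event in (b). Applied twice, it shows that with probability at least $1/L$ the walk rises to $\Delta'$ and returns to $0$ within $L$ steps, without leaving $[0,\Delta']$.

Given all the signs $\eta_j$, the ratios in $Y$ are independent and keep their law. Their weights are at most $1$, and one weight equals $1$. So $Y$ is symmetric, and each of the events $|Y|<1/(8\gamma)$ and $|Y|>8\gamma L^2$ has probability at most $1/4$. A block therefore meets a given requirement with conditional probability at least $1/(4L)$. All blocks fail with probability at most $1/(40HK^3J^3)$. There are at most $20HK^3$ requirements and at most $J$ intervals, so the claim follows.

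From now on we fix filters satisfying (a)--(c). This event does not involve ${\bf b}$ or the networks $G_\nu$.

\medskip

\noindent{\it Step 5. Three instructions.}
Say that $a$ is \emph{near} $\beta\in{\mathbb Z}^W$ if, modulo constants, $a-\beta$ has entries in $[0,\tau]$. To \emph{transport} it to $\beta'$, fix such a representative $a^0$ and go through the sites in order of decreasing
$$|i|=(i_1-1)+\cdots+(i_D-1).$$
At site $i$ run an episode from (b) with $\Delta=\beta_i'-a_i^0$, skipping it if $\Delta=0$. This takes at most $KL_0$ layers. Throughout the transport,
\begin{equation}\label{transport}
\min\{\beta_i,\beta'_i\}\le a_i\le\max\{\beta_i,\beta_i'\}+2\tau.
\end{equation}
At its end, $a-\beta'$ has entries in $[0,\tau-4K]$.

Let $\alpha_i=-5H|i|$, and let $\alpha^{i}$ be the vector $\alpha$ with its $i$-th entry lowered by $3H$. By (\ref{transport}), all gaps are at least $2H-2\tau\ge H$ during any transport among these vectors. Each of the following instructions starts and ends at rest, near one of them. We describe their effects with all entries of $A^{(j)}$ deleted, except for the one used in an addition. Every deleted entry has gap at least $H$.

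\smallskip

\emph{Erasure: $v_i\leftarrow0$.} Transport to $\alpha$. Then replace $a_i$ by $a_i-3H$ and $v_i$ by $\lambda^{3H}v_i$. This is only a change of normalization, and (\ref{rec}) and (\ref{out}) remain valid. Now $a$ is near $\alpha^i$. The remainder $\lambda^{3H}v_i$ will be counted as an error.

\smallskip

\emph{Activation: $v_i\leftarrow\sigma^\theta(v_i+\xi)-\sigma^\theta(\xi)$, for $i\ne{\bf 1}$, $\theta=\pm$ and $\xi\in{\mathbb R}$.} Transport to $\alpha$. By (b) with $\Delta=\pm1$, find $t$ with $\eta_{t+1}=\theta$ such that $(t-\kappa,t+1+\kappa]$ lies in the next $L_0$ layers. Consider the vectors $y$ with $(T^{(t+1)}y)_i=0$ that are steep at every site other than $i$. They form a relatively open subset of the hyperplane, and it is nonempty, as one sees by choosing the coordinates in increasing order. By (a), one of them is regular. Reset to it at $t$, and reset to rest at $t+1+\kappa$.

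Now $(i,t+1)$ is a zero cell, and we give it the threshold $\xi$. By (\ref{hold}), any further zero cells in these layers are also at site $i$. At each of them we take a threshold of sign $\eta_j$, so large in modulus that $\psi_i^{(j)}$ is the identity on the values that occur. These zero cells lie on distinct diagonals, and more than $\kappa$ layers after all earlier ones, as Step 2 requires. The vector $a$ stays near $\alpha$, since $2\kappa+1\le4K$.

\smallskip

\emph{Addition: $v_i\leftarrow v_i+\zeta v_{i'}$, for adjacent $i'<i$ and $|\zeta|\le R_0$.} We proceed in rounds, and let $\zeta$ denote the part still to be added. Stop when $|\zeta|\le8\gamma L^2\lambda^H$. Otherwise let $\Delta_0$ be the least integer with $8\gamma L^2\lambda^{\Delta_0}\le|\zeta|$. Then $\lambda^{\Delta_0}\le R_0$ and $|\Delta_0|\le H$. Transport to $\alpha^{i'}$ and put
$$\Delta=a_{i'}-a_i-\Delta_0\in[H-\tau,3H+\tau].$$
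Run an episode at $i$ from (c), with $\theta={\rm sign}\,\zeta$. For $j\in[t,t']$ the gap between $i'$ and $i$ equals
$$\Delta_0+\Delta'-(\omega_j-\omega_t).$$
Hence the entries $A^{(j)}_{ii'}$, $t<j\le t'$, are bounded by $MR_0$, and their sum is $\lambda^{\Delta_0}Y$.

The gaps between $i$ and its other lower sites remain at least $5H-\tau-\Delta'\ge H$. All remaining gaps are at least $2H-\tau\ge H$, and so is the gap between $i'$ and $i$ in the layers of the two resets. The round therefore adds $\lambda^{\Delta_0}Yv_{i'}$ to $v_i$ and ends near $\alpha^{i'}$. The added coefficient has the sign of $\zeta$, and
$$\frac{\lambda|\zeta|}{64\gamma^2L^2}\le\lambda^{\Delta_0}|Y|\le|\zeta|.$$
So we stop after at most $CL^2H$ rounds.

\smallskip

Each instruction takes at most $CL^2HKL_0$ layers. An addition between arbitrary sites $i'<i$ is a sequence of at most $4K$ adjacent additions. To see this, take a chain $i'=i_0<\cdots<i_\ell=i$ of adjacent sites with $\ell\ge2$. Accumulate $v_{i_0}+\cdots+v_{i_{\ell-1}}$ along the chain into the register at $i_{\ell-1}$, add $\zeta$ times this register to $v_i$, and undo the accumulation. Then repeat with $-\zeta$ and the chain starting at $i_1$.

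\medskip

\noindent{\it Step 6. The first layers.}
Start from the zero carrier and reset to rest at $t=\kappa$. The zero cells so far are those outside ${\mathcal C}_\kappa$. At sites of $X$ they occur only in layers $j<n$. For $D\ge2$ this holds because $\kappa\le n$. For $D=1$ we have $\kappa s\le K+s-1$, so $i+(\kappa-j)s\le K$ whenever $i\le n\le j$.

Now $a$ is near $0$. Transport it to $\alpha$, ending at some layer $t_1$. Since higher sites are lowered first, all gaps are at least $-2\tau$ up to $t_1$. These layers are therefore $R_1$-steps, and $R_1$ does not depend on $H$.

The registers on $X$ evolve independently of the others. Let $\Phi(x)\in{\mathbb R}^d$ be their values at layer $t_1$. The map $\Phi$ consists of at most $n-1$ steps of the form (\ref{rec}), followed by one unipotent linear map. By (\ref{Lip}), each matrix involved has norm at most $(1+2JKR_1)^K$. By the finite Neumann series, its inverse has norm at most $(1+2JKR_1)^{K^2}$. The inverse of each $\psi_i^{(j)}$ has the form $c_1u+c_2(u-c_3)_++c_4$ with $|c_1|,|c_2|\le1/\lambda$. Thus the coordinates of $x$ are computed from $\Phi(x)$ by at most $2nd\le2d^2$ nodes, with weights bounded by $(1-\lambda)R_0$.

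\medskip

\noindent{\it Step 7. The program.}
Use the sites $(n+\ell,n,\ldots,n)$, $1\le\ell\le2d^2+S$, as work registers. They form a chain above $X$ and below $k$. A node $z$ is stored as $z(x)-z(0)$. An affine node is computed by an erasure followed by additions. For a node $(u)_+$, first load $u/(1-\lambda)$ in this way. Then activate with $\theta=+$ and $\xi=u(0)/(1-\lambda)$, and add $-\lambda u/(1-\lambda)$ from the lower registers. This is correct because
$$\sigma(u)-\lambda u=(1-\lambda)(u)_+.$$

First compute the nodes of $\Phi^{-1}$, and erase $v_k$. For $\nu=1,\ldots,N$, evaluate $G_\nu$ in the last $S$ work registers and add its output to $v_k$. With exact instructions we now have $v_k=f-f(0)$, where $f=G_1+\cdots+G_N$. Activate $v_k$ with $\theta=-\eta_J$ and $\xi=f(0)$, and transport to $\alpha$.

The program has at most $CNK^3$ instructions and uses at most $CNK^4L^2HL_0$ layers. By (\ref{depth}), these two numbers, as well as $L$ and $K+1$, are at most $J/2$. So we can remain at rest and then reset at $t=J-1$ as in an activation. This makes $(k,J)$ a zero cell, and we give it the threshold $\xi'=\sigma^{-\eta_J}(f(0))$. With exact instructions the final value of $v_k+\sigma^{\eta_J}(\xi')$ is
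$$\sigma^{\eta_J}\big(\sigma^{-\eta_J}(f(x))\big)=\lambda f(x).$$

\medskip

\noindent{\it Step 8. The error.}
The actual evolution, with its changes of normalization, consists of at most $2J$ steps, each an $MR_0$-step. The same is true after the deletions of Step 5, and for the exact program. By (\ref{Lip}), the registers in all these evolutions are bounded by $U$ on the cube. An error made in one step grows afterwards by a factor of at most $U$.

Deleting the entries with gap at least $H$ in a layer after $t_1$, or making an erasure exact, changes one step by at most $KM\lambda^HU$. Making an addition exact changes it by at most $8\gamma L^2\lambda^HU$. Since $L\le J$, the total error is at most $\lambda\epsilon$ by (\ref{H}).

Steps 1 and 2 provide a padding that realizes this carrier and these thresholds. By (\ref{out}),
$$\left|\frac{h_k^{(J)}(x)}{\pi_J\lambda^{a_k(J)+1}}-f(x)\right|\le\epsilon,\qquad x\in[-1,1]^d.$$
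This proves Theorem D.

\begin{thebibliography}{99}

\bibitem{Bahng} H. Bahng, A. Jahanian, S. Sankaranarayanan and P. Isola, Exploring visual prompts for adapting large-scale models, arXiv:2203.17274.

\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, J. Mach. Learn. Res. 20 (2019).

\bibitem{Burkholz} R. Burkholz, Batch normalization is sufficient for universal function approximation in CNNs, ICLR, 2024.

\bibitem{DeVorePopov} R. A. DeVore and V. A. Popov, Interpolation of Besov spaces, Trans. Amer. Math. Soc. 305 (1988), 397--414.

\bibitem{Elsayed} G. F. Elsayed, I. Goodfellow and J. Sohl-Dickstein, Adversarial reprogramming of neural networks, ICLR, 2019.

\bibitem{EnglertLazic} M. Englert and R. Lazi\'c, Adversarial reprogramming revisited, NeurIPS, 2022.

\bibitem{Giannou} A. Giannou, S. Rajput and D. Papailiopoulos, The expressive power of tuning only the normalization layers, COLT, 2023.

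\bibitem{GoldbergJerrum} P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. 18 (1995), 131--148.

\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.

\bibitem{HLX} J. He, L. Li and J. Xu, Approximation properties of deep ReLU CNNs, arXiv:2109.00190.

\bibitem{Hedlund} G. A. Hedlund, Endomorphisms and automorphisms of the shift dynamical system, Math. Systems Theory 3 (1969), 320--375.

\bibitem{HsuLai} A. Hsu and R. Lai, Training-free universal approximation by prompting random transformers, arXiv:2608.09558.

\bibitem{HwangKang} G. Hwang and M. Kang, Universal approximation property of fully convolutional neural networks with zero padding, arXiv:2211.09983.

\bibitem{Leshno} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993), 861--867.

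\bibitem{LWWZ} S.-B. Lin, K. Wang, Y. Wang and D.-X. Zhou, Universal consistency of deep convolutional neural networks, arXiv:2106.12498.

\bibitem{MarcotteBruna} S. Marcotte and J. Bruna, Universal interpolation for deep residual self-attention networks, arXiv:2610.01981.

\bibitem{Megiddo} N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, J. ACM 30 (1983), 852--865.

\bibitem{OonoSuzuki} K. Oono and T. Suzuki, Approximation and non-parametric estimation of ResNet-type convolutional neural networks, ICML, 2019.

\bibitem{Petrov} A. Petrov, P. H. S. Torr and A. Bibi, Prompting a pretrained transformer can be a universal approximator, arXiv:2402.14753.

\bibitem{Schaeffer} L. Schaeffer, A physically universal cellular automaton, ITCS, 2015.

\bibitem{SJLH} G. Shen, Y. Jiao, Y. Lin and J. Huang, Approximation with CNNs in Sobolev space: with applications to classification, NeurIPS, 2022.

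\bibitem{Stone} C. J. Stone, Optimal global rates of convergence for nonparametric regression, Ann. Statist. 10 (1982), 1040--1053.

\bibitem{Suzuki} T. Suzuki, Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality, ICLR, 2019.

\bibitem{Williams} E. Williams et al., Expressivity of neural networks with random weights and learned biases, arXiv:2407.00957.

\bibitem{YFZ} Y. Yang, H. Feng and D.-X. Zhou, On the rates of convergence for learning with convolutional neural networks, arXiv:2403.16459.

\bibitem{YangZhou} Y. Yang and D.-X. Zhou, Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression, arXiv:2304.01561.

\bibitem{Zhou} D.-X. Zhou, Universality of deep convolutional neural networks, Appl. Comput. Harmon. Anal. 48 (2020), 787--794.

\end{thebibliography}

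\end{document}
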